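# Bit-Vector Rewrite Rules with Multiplication and Comparison: An Exact Description of the Failing Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof checkers such as Keel store bit-vector rewrite rules in a table, and each entry needs a soundness proof that covers many widths. Automata decide such obligations for linear rules. The existing methods for rules that compare products are incomplete. We study *arithmetic entries*: rules over one symbolic width that use addition, multiplication, signed and unsigned comparison, conditionals, and shifts by fixed amounts.

First, we determine exactly which sets of widths such an entry can fail at. They are the Boolean combinations of the sets of positions of ones in algebraic 2-adic numbers. Second, we give a format of checkable soundness certificates. If irrational algebraic 2-adic numbers are normal, as conjectured, then every sound entry has a certificate and soundness at all widths is decidable. Without any conjecture, soundness is Turing equivalent to a question about the digits of these numbers. Third, we decide two cases unconditionally: soundness of homogeneous entries at all widths, and soundness of arbitrary arithmetic entries at all moduli. Adding any one of AND, OR, XOR, division, remainder, or a variable shift makes soundness at all widths undecidable.

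## 1 Introduction

**Rewrite tables and their proof obligations.** Keel, by Cai, Chang, and Nagarakatte [7], is a verified proof checker that runs in the Linux kernel. A developer extends it by adding an entry to a table of rewrite rules and proving that entry sound. The proofs for its 164 entries take about half of the checker's soundness development. They also exposed three unsound entries in the checker that Keel replaces. Two of the three compare products that can wrap around.

**The gap in automation.** Bit-blasting checks an entry at one width. Automata check linear and bitwise entries at all widths [5], but they cannot multiply two variables. The decision procedure for the 2-adic numbers handles multiplication [2], but it has no order. Entries that use both are left to incomplete solvers [3, 22] or interactive proof. One might expect this combination to be undecidable, since comparisons appear able to rule out overflow and so to encode Diophantine equations.

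**The failing widths.** We show that multiplication and comparison interact in a very limited way. For every arithmetic entry, there are finitely many algebraic 2-adic numbers whose $w$-th digits determine whether the entry fails at width $w$. Every such digit condition comes from an entry (Theorem 5). This result is unconditional. It implies that each fixed entry can be tested at width $w$ in time polynomial in $w$.

**Certificates for all widths.** We define certificates that prove an arithmetic entry sound at every width. Their validity needs no conjecture. The 2-adic form of Borel's normality conjecture implies that every sound entry has one (Theorem 11). Some knowledge of digits is unavoidable, because soundness is Turing equivalent to deciding whether a given digit pattern ever occurs.

**Unconditional decision procedures.** Soundness is decidable when every comparison is between homogeneous polynomials of equal positive degree (Theorem 12). It is also decidable whether an arbitrary arithmetic entry holds modulo every integer $M\ge2$ (Theorem 13). In logical terms, one can decide whether an existential sentence holds in some ring $\mathbb Z/M\mathbb Z$ ordered by least residues.

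**Scope.** The fragment cannot be enlarged by binary bitwise operators, division, variable shifts, or extension from a second symbolic width without making soundness undecidable (Theorem 14). We give no complexity bound for the decision procedures, which are intended to run offline. The proofs are not machine-checked.

## 2 Background and Motivation

**Arithmetic entries.** Terms are built from variables and integer numerals using $+$, $-$, $\cdot$, complement, $\mathrm{ite}$, and shifts by fixed amounts. Formulas are Boolean combinations of $=$, $<_u$, and $<_s$. Boolean parameters can be removed by case analysis.

At modulus $M\ge2$, terms take values in $\{0,\dots,M-1\}$. The signed value of $x$ is $x$ if $2x<M$, and $x-M$ otherwise. Complement is $-1-x$. A right shift divides the unsigned or signed value by a fixed power of two and rounds down. *Width $w$* means $M=2^w$.

An entry $\mathcal E$ has the form $\mathit{lhs}\to\mathit{rhs}$ if $\mathit{cond}$. It *fails* at a modulus if its *violation formula* $\mathit{cond}\wedge\mathit{lhs}\ne\mathit{rhs}$ is satisfiable there. Every formula is equivalent to a violation formula. We write $\mathrm{Fail}(\mathcal E)$ for the set of failing widths $w\ge1$, and call $\mathcal E$ *sound* if this set is empty. Keel itself caps widths at 255. We impose no cap.

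**Digits.** Let $\mathbb Z_2\subset\mathbb Q_2$ be the 2-adic integers and $v$ the valuation. Let $\mathbb A$ be the set of elements of $\mathbb Z_2$ that are algebraic over $\mathbb Q$. An element of $\mathbb A$ is specified by its minimal polynomial and enough digits to single it out. For $\alpha\in\mathbb Z_2$, let $[\alpha]_w$ be its residue in $\{0,\dots,2^w-1\}$, and put
$$\langle\alpha\rangle_w=[\alpha]_w/2^w,\qquad \mathrm{Dig}(\alpha)=\{w\ge1:\langle\alpha\rangle_w\ge\tfrac12\}.$$
Thus $w\in\mathrm{Dig}(\alpha)$ when bit $w-1$ of $\alpha$ is one. A *digit set* is a finite Boolean combination of sets $\mathrm{Dig}(\alpha)$ with $\alpha\in\mathbb A$. Rational $\alpha$ give exactly the eventually periodic sets.

**Two examples.** With its extension amounts set to zero, the faulty entry 73 reported in [7] reads
$$y\cdot a<_s x\cdot a\ \to\ y\ne x\wedge a\ne0\wedge\big((y<_sx)\leftrightarrow(0<_sa)\big).$$
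It fails at width 8 with $y=64$, $x=0$, $a=2$. Failures can be much less regular. Consider
$$(y<_s0)\ \to\ \bot\quad\text{if } 2y^2+y=2.$$
The side condition has one solution at each width, namely the residue of the irrational root $\theta\in\mathbb Z_2$. The entry therefore fails exactly on $\mathrm{Dig}(\theta)=\{2,4,5,6,8,9,\dots\}$. This set is not eventually periodic, so no finite automaton recognizes the counterexamples.

**Normality.** A 2-adic integer is *normal* if every block of $k$ bits occurs in its expansion with frequency $2^{-k}$. We use the following conjecture only in Theorem 11(c). It is stated, for example, in [26, Conjecture 1.4].

**Conjecture N.** *Every irrational element of $\mathbb A$ is normal.*

**Conventions.** We write $|x|$ for the maximum norm of a vector and $|\beta|$ for the total degree of a multi-index. We put $\mathbf e(t)=\exp(2\pi it)$ and extend it to $\mathbb Q_2$ through $\mathbb Q_2/\mathbb Z_2=\mathbb Z[\frac12]/\mathbb Z$. A *linear set* has the form $p_0+\mathbb Np_1+\dots+\mathbb Np_k$, with nonzero *periods* $p_1,\dots,p_k$. Every Presburger-definable subset of $\mathbb N^n$ is effectively a finite union of linear sets [11].

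## 3 High-level Overview

A violation formula has a ring part, which consists of polynomial congruences, and a linear part, which consists of inequalities. We treat them in three steps.

**The ring part looks linear.** After division by $2^w$, the solutions of the congruences become points of a real torus. We prove that they lie on finitely many translated subtori, which they fill densely. The translations are given by algebraic numbers (§4).

**The linear part is a simplex.** A change of variables turns the inequalities into a simplex. If one of the subtori passes well inside the simplex, density produces a counterexample. If it passes at bounded distance from a face, we fix a variable and recurse. Ridout's theorem excludes all intermediate distances (§5).

**Normality removes the irrational numbers.** Under Conjecture N, an irrational translation comes close to every possible position as $w$ varies. A sound entry cannot depend on it, so rational data suffice for a certificate (§6).

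## 4 Solutions of Polynomial Congruences Fill Finitely Many Flats

Let $g$ be a tuple of integer polynomials in $n\ge1$ variables, not all zero. Put
$$X_w=\{x\in\mathbb Z_2^n: g(x)\equiv0\pmod{2^w}\}.$$

**Definition (Flat).** A *flat* $F=(A,\alpha,\rho,W)$ consists of a surjective linear map $A:\mathbb Z^n\to\mathbb Z^r$ with $r\ge0$, vectors $\alpha\in\mathbb A^r$ and $\rho\in\mathbb Z[\frac12]^r$, and a residue class $W$ of widths. For $w\in W$ we put
$$F_w=\{x\in\mathbb Z_2^n: Ax\in\alpha+2^w\rho+2^w\mathbb Z_2^r\}.$$
For other $w$, the set $F_w$ is empty. The flat is *rational* if $\alpha$ is.

**Theorem 1 (Flats).** *There are finitely many flats and a $\delta>0$ such that the following hold for all large $w$.*

- *(Cover) $X_w$ is contained in the union of the sets $F_w$.*
- *(Density) Let $F$ be one of the flats, with $w\in W$. Let $z\in\mathbb R^n$ be such that $Az$ is an integer vector in $\alpha+2^w\rho+2^w\mathbb Z_2^r$. Then some $x\in X_w\cap\mathbb Z^n$ has $|x-z|\le2^{(1-\delta)w}$.*

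*If the variables have positive integer weights that make each $g_i$ homogeneous, every flat can be chosen with $\alpha=0$.*

The proof uses three lemmas. The first two are standard kinds of estimate, and Appendix A proves them.

**Lemma 2 (Cancellation).** *For all $n,c,d$ there is a $C$ with the following property. Let $G=\sum G_\beta u^\beta\in\mathbb Z_2[[u_1,\dots,u_n]]$ satisfy $v(G_\beta)\ge|\beta|-d$ for all $\beta$, and let some nonconstant coefficient be a unit. If $u$ is uniform on a coset of $2^c\mathbb Z_2^n$ in $\mathbb Z_2^n$, then $|\mathbb E\,\mathbf e(2^{-k}G(u))|\le C2^{-k/C}$ for every integer $k$.*

**Lemma 3 (From cancellation to density).** *Let $T$ be a random point of $(\mathbb R/\mathbb Z)^n$, let $\xi$ be a fixed point, and let $0<\eta<\frac12$. Let $H\subseteq\mathbb Z^n$ be a subgroup with $h\cdot T=h\cdot\xi$ for all $h\in H$. Suppose that $|\mathbb E\,\mathbf e(h\cdot T)|\le\eta^n/2$ for all $h\in\mathbb Z^n\setminus H$ with $|h|\le4n\eta^{-n-1}$. Then $T$ lies within $\eta$ of $\xi$ with positive probability.*

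**Lemma 4 (Charts).** *The set $\mathbb Z_2^n$ is covered by the images of finitely many maps $\Phi(y)=\sum_\beta c_\beta y^\beta$ on $\mathbb Z_2^n$, with $c_\beta\in2^{|\beta|}\mathbb A^n$. For each map there are $a_0\in\mathbb Z$ and $a\in\mathbb N^n$ such that, whenever all $y_j\ne0$,*
$$\min_i v\big(g_i(\Phi(y))\big)=a_0+\textstyle\sum_j a_jv(y_j).$$

*Proof.* Hironaka's principalization theorem [12] gives a composition $\pi$ of blow-ups of affine space along smooth centers, defined over $\mathbb Q$, with the following property. Near each point $P$ upstairs there are étale coordinates $z$, defined over $\mathbb Q$, in which the functions $g_i\circ\pi$ generate the ideal of a monomial $z^a$. We may take $a_j=0$ when $z_j(P)\ne0$. The map $\pi$ is proper and is onto on $\mathbb Q_2$-points. So the preimage of $\mathbb Z_2^n$ is compact, and it suffices to construct a chart around each of its points $P$.

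By the inverse function theorem, $z$ identifies a neighborhood of $P$ with a ball $z(P)+2^k\mathbb Z_2^n$. For large $k$, the map $\pi$ is given there by a power series with coefficients in $\mathbb Z_2$ in $(z-z(P))/2^k$. Also, $\min_i v((g_i\circ\pi)/z^a)$ is constant there.

Choose a rational point $z^0\in z(P)+2^{k+1}\mathbb Z_2^n$ with $z^0_j=0$ whenever $z_j(P)=0$. Substitute $z=z^0+2^{k+1}y$. The resulting coefficients lie in $2^{|\beta|}\mathbb Z_2^n$. Since $z$ is étale, the point above $z^0$ is algebraic, and the Taylor coefficients lie in its field of definition. ∎

*Proof of Theorem 1.* For each chart $\Phi$, define the Presburger set
$$R=\{(\nu,w)\in\mathbb N^n\times\mathbb N:\ \nu_j\le w\text{ for all }j,\ \ a_0+a\cdot\nu\ge w\}.$$
Write $2^\nu u=(2^{\nu_j}u_j)_j$, where $u$ is a vector of units. If $(\nu,w)\in R$, then $\Phi(2^\nu u)\in X_w$. Conversely, every point of $X_w$ is congruent modulo $2^w$ to such a point for some chart, because a coordinate $y_j$ of valuation above $w$ can be replaced by $2^w$. We treat one chart at a time.

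*Step 1: finitely many coefficients control the series.* The ring $\mathbb Z_2[y]$ is Noetherian. So the module generated by the vectors $2^{-|\beta|}c_\beta y^\beta$ with $\beta\ne0$ is generated by those with $\beta$ in a finite set $B$. Comparing coefficients gives, for every $\beta\ne0$,
$$c_\beta\in\sum_{\gamma\in B,\ \gamma\le\beta}2^{|\beta|-|\gamma|}\,\mathbb Z_2\,c_\gamma.\tag{1}$$

*Step 2: cells.* Put $\Delta_\beta(\nu,w)=w-\beta\cdot\nu$. A *cell* is an infinite linear set $\Lambda\subseteq R$, with an integer $c\ge1$ and a division of $B$ into *active* and *inactive* indices, such that:

- (C1) For active $\gamma$, the function $\Delta_\gamma$ is positive on $\Lambda$, nonnegative on every period, and positive on some period.
- (C2) For inactive $\gamma$, either $\Delta_\gamma\le0$ on all of $\Lambda$, or $\Delta_\gamma$ is a constant at most $c$ on $\Lambda$.
- (C3) Each $\nu_j$ is constant on $\Lambda$, or is at least $c$ on all of $\Lambda$.

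We claim that $R$ is a union of finitely many cells and a finite set. First write $R$ as a finite union of linear sets on which each condition $\Delta_\gamma>0$, $\gamma\in B$, has a constant truth value. Consider one such set with periods $p_1,\dots,p_k$, where $k\ge1$. Call $\gamma$ active if $\Delta_\gamma$ is positive and nonconstant on it. Then (C1) and (C2) hold for some $c$. The translate by $c(p_1+\dots+p_k)$ also satisfies (C3). The remaining points are covered by finitely many linear subsets with fewer periods, so the claim follows by induction on $k$.

*Step 3: cover.* Fix a cell and a class of unit vectors $u$ modulo $2^c$. Let
$$H=\{h\in\mathbb Z^n: h\cdot c_\gamma=0\text{ for every active }\gamma\},$$
and let the rows of $A$ be a basis of $H$. The quotient $\mathbb Z^n/H$ is torsion-free, so $A$ is surjective. Put $\alpha=Ac_0$. Then
$$2^{-w}\big(A\Phi(2^\nu u)-\alpha\big)=\sum_{\beta\ne0}2^{-\Delta_\beta}u^\beta\,Ac_\beta.$$
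Suppose that $Ac_\beta\ne0$. By (1), some $\gamma\le\beta$ in $B$ has $Ac_\gamma\ne0$, and this $\gamma$ is inactive. Now $\Delta_\beta=\Delta_\gamma-(\beta-\gamma)\cdot\nu$. By (C2) and (C3), either $\Delta_\beta\le0$ on all of $\Lambda$, or $\Delta_\beta$ is a constant at most $c$.

Modulo $\mathbb Z_2^r$, the sum is therefore one fixed vector $\rho\in2^{-c}\mathbb Z^r$. Every period has a positive $w$-component, since $\nu_j\le w$ on $R$. Let $q$ be the greatest common divisor of these components, and let $W$ be the common class modulo $q$ of the widths in $\Lambda$. The flats $(A,\alpha,\rho,W)$ obtained in this way satisfy (Cover).

*Step 4: density.* Every large multiple of $q$ is a nonnegative integer combination of the $w$-components of the periods. Hence there is a $\kappa>0$ such that each large $w\in W$ belongs to a point $(\nu,w)\in\Lambda$ that uses every period at least $\kappa w$ times. By (C1), $\Delta_\gamma\ge\kappa w$ at this point for every active $\gamma$. Let $u$ be uniform in its class modulo $2^c$, and put $x=\Phi(2^\nu u)$.

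Take $h\in\mathbb Z^n\setminus H$. The series $\Psi(u)=2^{-w}h\cdot(x-c_0)$ has coefficients $\Psi_\beta=2^{-\Delta_\beta}h\cdot c_\beta$ for $\beta\ne0$. Put $k=-\min_{\gamma\in B}v(\Psi_\gamma)$. By (1), the series $2^k\Psi$ satisfies Lemma 2 with $d=\max_{\gamma\in B}|\gamma|$.

Some active $\gamma$ has $h\cdot c_\gamma\ne0$. After clearing a fixed denominator, this number is an algebraic integer. It divides its norm, which is a nonzero integer of size polynomial in $|h|$. Hence $k\ge\kappa w-O(\log(2|h|))$, and Lemma 2 gives
$$|\mathbb E\,\mathbf e(h\cdot x/2^w)|\le C'|h|^{C'}2^{-w/C'},$$
with $C'$ independent of $h$ and $w$.

Apply Lemma 3 with $T=\langle x\rangle_w$, $\xi=z/2^w$, and $\eta=2^{-\delta w}$. Its hypothesis on $H$ holds by Step 3. Its other hypothesis holds for small $\delta$ and large $w$. Some integer vector congruent to a value of $x$ modulo $2^w$ therefore lies within $2^{(1-\delta)w}$ of $z$.

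*Step 5: homogeneous systems.* Let the weights be $\omega_j$. Replace $\Phi$ by $(t^{\omega_j}\Phi_j(y))_j$, where $t$ is a new variable, and require in $R$ that $t$ have valuation zero. The set $X_w$ is invariant under this scaling, so its description at the start of the proof remains valid. The new coefficients lie in $\mathbb A^n$, and the vectors $2^{-|\beta|}c_\beta$ are bounded. These are the only facts about the coefficients that Steps 1–4 use. The new series has $c_0=0$, so $\alpha=0$. ∎

## 5 The Failing Widths of an Entry

**Theorem 5 (Failing widths).** *A set of widths equals $\mathrm{Fail}(\mathcal E)$ for some arithmetic entry $\mathcal E$ if and only if it is a digit set. An entry can be computed from a description of the digit set.*

**Definition (Simplex problem).** A *simplex problem* $P$ is a tuple $g$ of integer polynomials in $n\ge0$ variables, one of which is
$$\ell(x)=m(x_1+\dots+x_n)+b,\qquad m\ge1,\ b\ge2.$$
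A *solution at $M$* is an $x\in\mathbb N^n$ with $\ell(x)=M$ and $g(x)\equiv0\pmod M$. We write $\mathrm{Sol}(P)$ for the set of $w$ such that $P$ has a solution at $2^w$. The *face* $P[x_j:=a]$ is the simplex problem obtained by substituting $a\in\mathbb N$ for $x_j$.

**Lemma 6 (Normal form).** *From an arithmetic entry one can compute finitely many simplex problems such that, for every $M\ge2$, the entry fails at $M$ exactly when one of them has a solution at $M$.*

*Proof.* Introduce a variable $t_i$ for each subterm of the violation formula. Numerals, ring operations, complement, and left shifts give polynomial congruences modulo $M$. The other operations, the bounds $0\le t_i<M$ and $M\ge2$, and the truth of the formula form a Presburger condition on $(t,M)$.

Split the set it defines into linear sets. Each period has a positive $M$-component, since $t_i<M$. By splitting the multipliers of the periods into residue classes, we can make all periods of a linear set have the same $M$-component $m$. Let $x$ be the vector of multipliers. Then $M=\ell(x)$ and $t$ is an affine function of $x$. Substitute it into the congruences and append $\ell$. ∎

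**Depth.** Let $A$ be an integer matrix with $n\ge1$ columns. Consider the vectors $p\ge0$ with $\sum p_j=1$ that lie in the span of the rows of $A$ and $\mathbf 1=(1,\dots,1)$. They form a nonempty rational polytope. Let $\Pi(A)$ be its set of vertices. Linear programming duality gives
$$\mathrm{depth}_A(x):=\max\Big\{\min_jz_j:\ z\in\mathbb R^n,\ Az=Ax,\ \textstyle\sum z_j=\sum x_j\Big\}=\displaystyle\min_{p\in\Pi(A)}p\cdot x.$$
For each $p$, fix rational $y,y_0$ with $p=yA+y_0\mathbf 1$. If $\ell(x)=M$, then
$$p\cdot x=y\cdot Ax+y_0(M-b)/m.\tag{2}$$

**Lemma 7 (No intermediate distances).** *Let $\gamma\in\mathbb Q_2$ be algebraic, let $c\in\mathbb N$, and let $\varepsilon>0$. For all large $w$, every integer $D\ne\gamma$ with $v(D-\gamma)\ge w-c$ has $|D|\ge2^{(1-\varepsilon)w}$.*

*Proof.* The case $\gamma=0$ is immediate. Ridout's theorem [25] states that, for algebraic $\gamma'\in\mathbb Q_2$ and $\eta>0$, only finitely many reduced fractions $s/t$ satisfy
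$$\min(1,|s/t|)\cdot\min(1,|s/t-\gamma'|_2)\le\max(|s|,|t|)^{-2-\eta}.$$
Take $\gamma'=1/\gamma$ and $s/t=1/D$. For large $w$, the hypothesis excludes $D=0$ and the finitely many exceptions. It also gives $|1/D-1/\gamma|_2=O(2^{-w})$. Hence $2^w=O(|D|^{1+\eta})$, and a small $\eta$ proves the claim. ∎

**Definition (Reduction).** A *reduction* of $P$ with threshold $w_0$ is defined by recursion on $n$. If $n=0$, it is empty, and we require $2^{w_0}>b$. If $n\ge1$, it consists of:

1. finitely many flats that cover $X_w$ for all $w\ge w_0$;
2. an integer $C\ge0$;
3. reductions with threshold $w_0$ of all faces $P[x_j:=a]$ with $a\le C$.

A flat is *hit* at $w$ if $F_w$ contains an $x\in\mathbb N^n$ with $\ell(x)=2^w$ and $\min_jx_j>C$. The *residual set* consists of the $w\ge w_0$ at which some flat, at any level of the recursion, is hit. Raising the threshold of a reduction gives another reduction.

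**Lemma 8 (Checking a reduction).** *The residual set contains every $w\ge w_0$ in $\mathrm{Sol}(P)$. It is decidable whether given data form a reduction.*

*Proof.* A solution lies in a flat. It either hits that flat or solves one of the faces. Induction gives the first claim.

For the second, choose $c\ge1$ such that every $2^c\rho$ is integral. Let $E$ be a multiple of $2^c$ and of the moduli of all the classes $W$. Consider the numbers $t=2^{w_0+i}s^E$ with $0\le i<E$ and $0\ne s\in\mathbb Z_2$. Their valuations are exactly the $w\ge w_0$. The index $i$ determines $w$ modulo $E$, and $t/2^w\equiv1\pmod{2^c}$. So $t$ can replace $2^w$ in the definitions of $X_w$ and $F_w$. The covering condition becomes a first-order sentence about the valued field $\mathbb Q_2$, in which the algebraic constants are definable. The theory of this field is decidable [2]. ∎

**Lemma 9 (Residual sets).** *The residual set is a digit set, and a description of it is computable. If all flats are rational, the description uses only rational numbers.*

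*Proof.* Finite sets and residue classes are digit sets of rationals. It therefore suffices to treat $w\in W$ beyond a computable bound.

If $x\in\mathbb N^n$ and $\ell(x)=2^w$, then $x\in F_w$ says that $Ax=[\alpha]_w+2^w(\rho+j)$ for some $j$ in a computable finite set of integer vectors. Being hit is thus a Presburger condition on $([\alpha]_w,2^w)$. After quantifier elimination, it is a Boolean combination of linear inequalities and congruences.

For an integer vector $h$, consider the integer
$$J_h(w)=\lfloor h\cdot\langle\alpha\rangle_w\rfloor=h\cdot\langle\alpha\rangle_w-\langle h\cdot\alpha\rangle_w.$$
It is determined by the first $L$ binary places of the numbers on the right, where $L$ depends only on $h$. Place $j+1$ of $\langle\beta\rangle_w$ is one exactly when $w\in\mathrm{Dig}(2^j\beta)$. So $J_h$ takes finitely many values, each on a computable digit set.

An inequality $h\cdot[\alpha]_w+h_02^w\ge0$ says that $J_h(w)\ge-h_0$. A constant term $h_1$ can be treated as another coordinate of $\alpha$, since for $2^w>|h_1|$ it equals $[h_1]_w$ or $[h_1]_w-2^w$ according to its sign.

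For congruences, the residue of $2^w$ is eventually periodic, and that of $[\alpha_i]_w$ modulo $2^k$ is constant for $w\ge k$. For odd $d$ we have
$$[\alpha_i]_w=d\,[\alpha_i/d]_w-2^w\lfloor d\langle\alpha_i/d\rangle_w\rfloor,$$
and the floor is again a function of the form $J_h$. ∎

**Lemma 10 (Exact reductions).** *Every simplex problem has a reduction whose residual set is $\mathrm{Sol}(P)\cap[w_0,\infty)$.*

*Proof.* We use induction on $n$. The case $n=0$ is immediate. For $n\ge1$, take the flats of Theorem 1. It suffices to choose $C$ such that a hit at a large width yields a solution.

Let $x$ hit a flat at $w$. Let $d$ be a common denominator of the vectors in $\Pi(A)$. For each $p\in\Pi(A)$, put $\gamma_p=d(y\cdot\alpha-y_0b/m)$. By (2), the integer $d\,p\cdot x$ satisfies $v(d\,p\cdot x-\gamma_p)\ge w-O(1)$.

Choose $C$ at least as large as every $\gamma_p$ that is an integer, over all the flats. Since $p\cdot x\ge\min_jx_j>C$, we have $d\,p\cdot x\ne\gamma_p$. Lemma 7, with $\varepsilon=\delta/2$, gives $\mathrm{depth}_A(x)>2^{(1-\delta)w}$ for large $w$.

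Apply (Density) to a point $z$ that attains this depth. The resulting $x'\in X_w\cap\mathbb Z^n$ has positive coordinates. Moreover, $\ell(x')$ is a multiple of $2^w$, and $|\ell(x')-2^w|\le mn2^{(1-\delta)w}<2^w$. Hence $\ell(x')=2^w$, and $x'$ is a solution. ∎

*Proof of Theorem 5.* Lemmas 6, 9, and 10 show that $\mathrm{Fail}(\mathcal E)$ differs from a digit set in finitely many places. It is therefore a digit set.

Conversely, let $\alpha\in\mathbb A$ have minimal polynomial $f\in\mathbb Z[X]$. Put $s=v(f'(\alpha))$ and $a=[\alpha]_{s+1}$. Then $v(f(a))\ge2s+1$ and $v(f'(a))=s$. So
$$Q(y)=2^{-2s-1}f(a+2^{s+1}y)$$
has integer coefficients, an odd linear coefficient, and even higher coefficients. By Hensel's lemma, it has exactly one root modulo each $2^w$, namely the residue of $(\alpha-a)/2^{s+1}$. Under the condition $Q(y)=0$, the test $a+2^{s+1}y<_s0$ holds exactly when $w\in\mathrm{Dig}(\alpha)$. Use one variable and one such condition for each $\alpha$, and take the required Boolean combination of the tests. ∎

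**Testing one width.** Hensel lifting computes $[\alpha]_w$ in time polynomial in $w$. Each fixed entry therefore has a polynomial-time test for failure at width $w$. We do not claim that the test can be computed from the entry, because Ridout's theorem is ineffective.

## 6 Certificates of Soundness

**Definition (Certificate).** A *certificate* for $\mathcal E$ consists of a threshold $w_0$, below which $\mathcal E$ does not fail, and a reduction of each simplex problem of $\mathcal E$ with that threshold. All flats must be rational, and all residual sets must be empty.

**Theorem 11 (Soundness at all widths).** *For arithmetic entries:*

*(a) Soundness is Turing equivalent to emptiness of digit sets.*

*(b) Certificates can be checked by an algorithm, and an entry with a certificate is sound.*

*(c) If Conjecture N holds, every sound entry has a certificate, and soundness is decidable.*

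The problem in (a) includes deciding whether a given block of bits occurs in a given element of $\mathbb A$. We know of no unconditional algorithm for it.

*Proof.* Part (b) follows from Lemmas 8 and 9, since emptiness of an explicitly given eventually periodic set is decidable.

For (a), Theorem 5 reduces emptiness to soundness. In the other direction, Lemmas 8 and 10 show that an entry is sound exactly when its simplex problems have reductions with empty residual sets and it does not fail below their thresholds. With an oracle for emptiness, we can search for such reductions. We search for a counterexample in parallel, and one of the two searches ends.

For (c), we prove by induction on $n$ that if $\mathrm{Sol}(P)$ is finite, then $P$ has a reduction with rational flats and a finite residual set. Raising the threshold then empties that set, and the same parallel search gives decidability. The case $n=0$ is immediate, and the induction hypothesis applies to every face.

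Take a flat $(A,\alpha,\rho,W)$ from Theorem 1. The quotient of $\mathbb Z^r$ by $\{y:y\cdot\alpha\in\mathbb Q\}$ is torsion-free. After a change of basis we may therefore write
$$A=(A_0;A_1),\qquad\alpha=(\alpha_0;\theta),\qquad\rho=(\rho_0;\rho_1),$$
where $\alpha_0$ is rational, and $1$ and the coordinates of $\theta$ are linearly independent over $\mathbb Q$. Replace the flat by the larger rational flat $(A_0,\alpha_0,\rho_0,W)$.

Let $x\in\mathbb N^n$ lie in the larger flat, with $\ell(x)=2^w$. The vector $\sigma=(A_0x-\alpha_0)/2^w$ is bounded and is congruent to $\rho_0$ modulo $\mathbb Z_2$. The odd part of its denominator is also bounded. So only finitely many $\sigma$ occur. Fix one that occurs for infinitely many $w$. A limit point of $x/2^w$ gives a vector $u\ge0$ with $A_0u=\sigma$ and $m\sum u_j=1$.

Suppose first that $\mathrm{depth}_{A_0}(u)=0$. Then some $p\in\Pi(A_0)$ has $y\cdot\sigma+y_0/m=0$. By (2), every $x$ with this $\sigma$ satisfies
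$$\min_jx_j\le p\cdot x=y\cdot\alpha_0-y_0b/m.$$
We choose $C$ above all these constants, so such points are not hits.

Otherwise we may take $u>0$, and we derive a contradiction. The $w\in W$ for which $\alpha_0+2^w\sigma$ is integral form an infinite, eventually periodic set. It contains an infinite arithmetic progression $W'$.

A normal sequence has the expected block frequencies along every arithmetic progression of positions [23]. Under Conjecture N, the sequence $\langle h\cdot\theta\rangle_w$ is therefore equidistributed along $W'$ for each nonzero integer vector $h$. By Weyl's criterion, so is the vector $\langle\theta\rangle_w$.

Fix $\varepsilon>0$. For infinitely many $w\in W'$ there is an integer vector $t\equiv\theta+2^w\rho_1\pmod{2^w}$ with $|t/2^w-A_1u|<\varepsilon$. A fixed right inverse of $A$ gives a real vector $z$ with
$$Az=(\alpha_0+2^w\sigma;\ t),\qquad|z-2^wu|=O(\varepsilon2^w+1).$$
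(Density) for the original flat gives $x'\in X_w\cap\mathbb Z^n$ with $x'/2^w=u+O(\varepsilon)+o(1)$. For small $\varepsilon$ and large $w$, we have $x'>0$, and the integer $\ell(x')/2^w$ equals 1. So $\mathrm{Sol}(P)$ is infinite, a contradiction. ∎

## 7 Two Unconditional Decision Procedures

**Homogeneous entries.** Call an entry *homogeneous* if each atom of its violation formula compares two homogeneous polynomials of the same positive degree. The zero polynomial is allowed in any degree, and different atoms may have different degrees. The first example in §2 is homogeneous.

**Theorem 12.** *Soundness of homogeneous entries is decidable, and their sets of failing widths are eventually periodic.*

*Proof.* A value $t$ is negative exactly when $t\ne0$ and $-t\le_ut$. This eliminates signed comparisons and preserves homogeneity. Name each compared polynomial by a new variable whose weight is its degree. Split into cases according to the outcome ($<$, $=$, or $>$) of each comparison, and according to which variables are zero.

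Each case consists of weighted homogeneous congruences $g(x)\equiv0$ and a condition $x/2^w\in O$. Here $O\subseteq[0,1)^n$ is a rational polyhedron, open in the subspace where the zero variables vanish. We include those variables among the $g_i$.

Call a flat with $\alpha=0$ *feasible* if some $\xi\in O$ has $A\xi\in\rho+\mathbb Z^r$. This is decidable and independent of $w$. A flat that contains a solution of the case is feasible.

Conversely, take a feasible flat from Theorem 1 and a large $w\in W$. Apply (Density) to $z=2^w\xi$. The zero variables of the resulting $x$ are multiples of $2^w$ of absolute value below $2^w$, so they vanish. Since $O$ is open in its subspace, $x/2^w\in O$.

For large $w$, the case is thus satisfiable exactly when $w$ lies in the class $W$ of a feasible flat. This proves periodicity. It also shows that the entry is sound exactly when each case is covered, from some threshold on, by infeasible flats with $\alpha=0$, and the entry does not fail below that threshold. Covers can be checked as in Lemma 8. We search for such covers and for a counterexample in parallel. ∎

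**All moduli.** When the modulus may have many prime factors, the Chinese remainder theorem supplies the equidistribution that we previously had to assume.

**Theorem 13.** *It is decidable whether an arithmetic entry fails at some modulus $M\ge2$.*

*Proof.* By Lemma 6, we must decide whether a simplex problem has a solution at some $M$. We use induction on $n$, and check $n=0$ directly. Let $I\subseteq\mathbb Q[x]$ be the ideal generated by $g$. If $1\in I$, then $M$ divides a computable nonzero integer, and a finite search suffices. So assume that $I$ is proper.

The *integral closure* $\bar I$ consists of the $f$ that satisfy an equation $f^k+a_1f^{k-1}+\dots+a_k=0$ with $a_i\in I^i$. It is a proper ideal, and it is computable [16]. By linear algebra, compute a matrix $A$ whose rows are a basis of
$$H=\{h\in\mathbb Z^n: h\cdot x\in\mathbb Q+\bar I\}.$$
The map $A:\mathbb Z^n\to\mathbb Z^r$ is surjective. There is a unique $c\in\mathbb Q^r$ such that the entries of $Ax-c$ lie in $\bar I$.

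Clear denominators in their equations. This gives an integer $d\ge1$ such that the entries of $d(Ax-c)$ lie in $\mathbb Z[x]$ and are integral over the ideal generated there by $g$. For $x$ and $M$ over $\mathbb Z$ or over any $\mathbb Z_p$, it follows that
$$g(x)\equiv0\pmod M\quad\Longrightarrow\quad d(Ax-c)\equiv0\pmod M.\tag{3}$$

For a solution, the vector $\sigma=(Ax-c)/M$ thus lies in a computable finite subset of $d^{-1}\mathbb Z^r$. Since $\ell\in I$, we have $\mathbf 1=yA$ and $y\cdot c=-b/m$ for some $y$. The equation $\ell(x)=M$ then says that $m\,y\cdot\sigma=1$. Keep only the $\sigma$ with this property, and for each choose $u$ with $Au=\sigma$.

Suppose that $\mathrm{depth}_A(u)\le0$. Then some $p=y'A\in\Pi(A)$ has $y'\cdot\sigma\le0$. Every solution with this $\sigma$ satisfies $\min_jx_j\le p\cdot x\le y'\cdot c$. We test the corresponding finitely many faces by induction.

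Otherwise we may take $u>0$. Say that an integer $M\ge1$ *realizes* $\sigma$ if some $x\in\mathbb Z^n$, with coordinates of any sign, satisfies $g(x)\equiv0\pmod M$ and $Ax=c+M\sigma$. A solution with this $\sigma$ gives a realization. Appendix B proves that any realization gives a solution (Lemma 15), and that realizability is decidable (Lemma 16). ∎

## 8 The Limit of the Fragment

**Theorem 14.** *Soundness at all widths is undecidable if arithmetic entries may use any one of the following: AND, OR, XOR, signed or unsigned division, signed or unsigned remainder, a shift by a variable amount, or zero or sign extension from a second symbolic width.*

*Proof.* Each operator gives a formula $\mathrm{Pow}(p)$, possibly with auxiliary variables, that forces $p$ to be a power of two. Every fixed power of two satisfies it at all large widths.

The conditions $h\ne0$ and $h+h=0$ define $h=2^{w-1}$. Define $h'$ in the same way at the second width. We conjoin $0<_sp$ with the appropriate condition below.

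| Operator | Condition |
|---|---|
| AND | $p\mathbin{\mathrm{and}}(p-1)=0$ |
| OR | $p\mathbin{\mathrm{or}}(p-1)=2p-1$ |
| XOR | $p\mathbin{\mathrm{xor}}(p-1)=2p-1$ |
| division | $(h\mathbin{\mathrm{div}}p)\cdot p=h$ |
| remainder | $h\mathbin{\mathrm{rem}}p=0$ |
| shifts | $p=1\ll s$, $\ p=h\gg s$, or $-p=h\gg_as$ |
| extensions | $p=\mathrm{zext}(h')$ or $-p=\mathrm{sext}(h')$ |

Let $f$ and $f'$ be polynomials with nonnegative integer coefficients, of degree at most $k\ge1$ and with coefficient sums at most $2^c$. Consider
$$\mathrm{Pow}(p)\ \wedge\ 2^cp^k\ne0\ \wedge\ \bigwedge_jx_j<_up\ \wedge\ f(x)=f'(x).$$
The first two conjuncts force $2^cp^k<2^w$, so neither polynomial wraps around. The formula is therefore satisfiable at some width exactly when $f=f'$ has a solution in natural numbers. That question is undecidable [20]. ∎

## 9 Related Work

**Verifying rewrite rules.** Alive checks compiler rewrites at bounded widths [19]. Keel [7] and IsaRare [18] prove rules in proof assistants. Niemetz et al. [22] and Berger et al. [3] support a larger parametric language than ours through incomplete reasoning about integers. Bjørner and Pichora [6] and Bhat et al. [5] decide parametric fragments without general multiplication. Our certificates pass linear facts from one decision procedure to another, in the spirit of Nelson and Oppen [21].

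**Residue rings.** Without order, decidability for powers of two follows from the work of Ax, Kochen, and Ershov [2]. Derakhshan and Macintyre prove it for all moduli [10]. The work closest to ours is Hrushovski's [14]. He shows that finite fields with an additive character have a decidable asymptotic theory in continuous logic, while the first-order theory of prime fields with an interval is undecidable. For the standard character, his analysis also ends at a conjecture about roots of congruences. We keep the exact order, restrict to existential sentences, and treat high prime powers, where singular solutions matter. Theorem 14 uses the same familiar device of small, non-wrapping values as his undecidability proof.

**Distribution of solutions.** The study of congruences by resolution of singularities and Presburger conditions on valuations is due to Igusa and Denef [9]. Lemma 2 is a van der Corput estimate of the kind developed by Cluckers [8]. Theorem 1 has an archimedean analogue in the description of algebraic flows on tori by Peterzil and Starchenko [24]. Theorem 13 relies on Kowalski and Soundararajan's generalization [17] of Hooley's equidistribution theorem [13]. Berthé et al. use a normality hypothesis to obtain decidability in monadic second-order logic [4].

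## 10 Conclusion

For rules over one width that combine multiplication with comparison, the dependence on the width is exactly a condition on digits of algebraic numbers. Under the normality conjecture, the soundness obligation of every such table entry can be decided automatically. For homogeneous entries, and for soundness at all moduli, no conjecture is needed. The complexity of these procedures remains open.

# Supplementary Material

## A The Two Estimates

*Proof of Lemma 2.* By enlarging $C$, we may assume that $k\ge2c+2d+2$. Put $j=\lceil k/2\rceil$. Taylor expansion gives
$$G(u+2^js)\equiv G(u)+2^j\nabla G(u)\cdot s\pmod{2^k}.$$
The average of $\mathbf e(2^{-k}G(u+2^js))$ over $s\in\mathbb Z_2^n$ thus vanishes unless $v(\partial_iG(u))\ge\lfloor k/2\rfloor$ for every $i$. It suffices to bound the measure of the set of such $u$. Restricting to a coset costs a factor $2^{cn}$.

Let $G_\gamma$ be a unit, with $\gamma_i>0$. Then $|\gamma|\le d$. The least valuation $s_0$ of a coefficient of $\partial_iG$ is at most $v(\gamma_i)\le d$. The reduction of $Q=2^{-s_0}\partial_iG$ modulo 2 is therefore a nonzero polynomial of degree less than $2d$.

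Substitute $u_l+u_n^{(2d)^l}$ for $u_l$, for each $l<n$. This preserves measure. It makes the reduction monic in $u_n$ of degree less than $D=(2d)^n$, because distinct monomials receive distinct degrees in $u_n$.

Fix $u_1,\dots,u_{n-1}$. By Weierstrass preparation, $Q$ is a unit times a monic polynomial in $u_n$ of degree less than $D$. If $v(Q(u))\ge t>0$, then $u_n$ lies within $2^{-t/D}$ of a root of this polynomial. Such $u_n$ have measure at most $D2^{-t/D}$. Take $t=\lfloor k/2\rfloor-d$. ∎

*Proof of Lemma 3.* Let $f(t)=\prod_j\max(0,1-\|t_j\|/\eta)$, where $\|\cdot\|$ is the distance to the nearest integer. Its Fourier coefficients are nonnegative and sum to 1, and $\hat f(0)=\eta^n$. In one dimension, the $k$-th coefficient is at most $1/(\pi^2\eta k^2)$. For $Y=4n\eta^{-n-1}$, it follows that
$$\sum_{|h|>Y}\hat f(h)\le\frac n{\eta Y}=\frac{\eta^n}4.$$
In the Fourier expansion of $\mathbb Ef(T-\xi)$, the terms with $h\in H$ are nonnegative and include $\eta^n$. Hence $\mathbb Ef(T-\xi)\ge\eta^n-\eta^n/2-\eta^n/4>0$. ∎

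## B The Two Lemmas for All Moduli

We keep the notation of the proof of Theorem 13. In particular, $u>0$, $Au=\sigma$, and $m\sum u_j=1$. We use four published results.

- **Arcs [16].** If $f\notin\bar I$, there is an arc $\gamma\in\bar{\mathbb Q}[[t]]^n$ with $\operatorname{ord}f(\gamma)<\min_i\operatorname{ord}g_i(\gamma)$.
- **Hua's bound [15].** Let $F$ be an integer polynomial of degree at most $D$ with a nonconstant coefficient prime to $p$. The average of $\mathbf e(F(t)/p^l)$ over $t$ modulo $p^l$ is $O_D(p^{-l/D})$.
- **Equidistribution [17, Theorem 1.4].** Let $\mathcal P$ be a set of primes of positive natural density. For each $p\in\mathcal P$, let $S_p\subseteq\mathbb F_p^k$ consist of $k+1$ affinely independent points. For squarefree products $q$ of these primes, define $S_q$ by the Chinese remainder theorem. Then there are $q$ for which $S_q/q$ has arbitrarily small box discrepancy.
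- **All primes [1, 2].** It is decidable whether a sentence holds in every valued field $\mathbb Q_p$. For all but finitely many $p$, if $g$ has a zero modulo $p$, then it has a zero in $\mathbb Z_p^n$.

**Lemma 15.** *If $\sigma$ is realizable, then the simplex problem has a solution.*

*Proof.* Let $M_0$ realize $\sigma$ with witness $x_0$. We multiply $M_0$ by further prime powers so that the solutions of the congruences spread out.

*Points and arcs.* Let $V\subseteq\bar{\mathbb Q}^n$ be the zero set of $I$. It is nonempty and stable under conjugation. Its affine hull is therefore $x_*+L\bar{\mathbb Q}^k$, with $x_*$ rational and $L$ an integer matrix of rank $k$. Choose affinely independent $y_0,\dots,y_k$ with $x_*+Ly_i\in V$.

Let $h\in\mathbb Z^n\setminus H$ satisfy $hL=0$. Then $f=h\cdot(x-x_*)$ vanishes on $V$ and is not in $\bar I$. Take an arc $\gamma$ for $f$. It starts on $V$, so $\operatorname{ord}f(\gamma)\ge1$. Put $e=\operatorname{ord}f(\gamma)+1$, and truncate $\gamma$ modulo $t^e$. Then $g(\gamma)\equiv0\pmod{t^e}$, while $h\cdot\gamma$ is not constant.

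For a fixed truncated arc, the rational $h$ with $h\cdot\gamma$ constant form a subspace. So finitely many pairs $(\gamma_j,e_j)$, $j\ge1$, serve all such $h$.

Choose a Galois number field that contains the $y_i$, the coefficients of the $\gamma_j$, and the $d$-th roots of unity. By Chebotarev's theorem, the primes that split completely in it have positive density. Each large split prime $p$ is congruent to 1 modulo $d$. All our data embed in $\mathbb Z_p$, and the $y_i$ remain affinely independent modulo $p$.

*A random solution of the congruences.* Fix a small $\eta>0$. This fixes the finitely many frequencies $h\notin H$ that Lemma 3 tests. Choose distinct large split primes $p_0,p_1,\dots$, and put $M_1=M_0p_0\prod_{j\ge1}p_j^{e_j}$. For the other large split primes, put $S_p=\{M_1^{-1}y_i\bmod p\}$. Choose $q$ for which $S_q/q$ has small discrepancy, taking $q=1$ if $k=0$.

Let $M=M_1q$, and define $x$ modulo $M$ by
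$$\begin{aligned}
x&\equiv x_0 &&\pmod{M_0}, &\qquad x&\equiv x_*+Ly_0&&\pmod{p_0},\\
x&\equiv\gamma_j(p_jt_j)&&\pmod{p_j^{e_j}}, & x&\equiv x_*+M_1Ls&&\pmod q,
\end{aligned}$$
where the $t_j\in\mathbb Z_{p_j}$ and $s\in S_q$ are uniform and independent. Then $g(x)\equiv0\pmod M$.

*Frequencies outside $H$.* By the Chinese remainder theorem, $\mathbb E\,\mathbf e(h\cdot x/M)$ is a product with one factor for each of these moduli. Every factor has absolute value at most 1.

If $hL\ne0$, the factor for $q$ has absolute value $|\mathbb E\,\mathbf e(hLs/q)|$. This is as small as we wish by the choice of $q$.

If $hL=0$, some $h\cdot\gamma_j$ has a lowest nonconstant term $at^i$ with $i<e_j$. For large $p_j$, the coefficient $a$ is a unit. Hua's bound, applied modulo $p_j^{e_j-i}$, makes the factor for $p_j$ as small as we wish, independently of the other choices.

*Frequencies in $H$.* Put $N=M/M_0$, so that $N\equiv1\pmod d$. The vector
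$$c+M\sigma=Ax_0+M_0(N-1)\sigma$$
is integral and congruent to $Ax$ modulo $M_0$. By (3), $dAx\equiv d(c+M\sigma)\pmod N$. Hence $Ax\equiv c+M\sigma\pmod M$.

Choose $\xi=u+O(1/M)$ with $A\xi=\sigma+c/M$. Lemma 3 gives an integer vector $x$ with $g(x)\equiv0\pmod M$ and $|x/M-\xi|\le\eta$. For small $\eta$ and large $p_0$, we have $x>0$, and the integer $\ell(x)/M$ equals 1. ∎

**Lemma 16.** *It is decidable whether $\sigma$ is realizable.*

*Proof.* Call a nonzero $\mu\in\mathbb Z_p$ *admissible at $p$* if some $x\in\mathbb Z_p^n$ satisfies
$$g(x)\equiv0\pmod\mu\qquad\text{and}\qquad Ax-c-\mu\sigma\in\mu\mathbb Z_p^r.$$
Since $A$ is surjective, a congruence of the second kind can be turned into an equation by adding a multiple of the modulus to $x$. By the Chinese remainder theorem, $M$ realizes $\sigma$ exactly when it is admissible at every prime.

Admissibility is unchanged when $\mu$ is multiplied by a unit in $1+d\mathbb Z_p$. For $p\nmid d$, condition (3) shows that it is equivalent to solvability of $g$ modulo $\mu$.

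Fix a monic integer defining polynomial for each subfield of the $d$-th cyclotomic field. Using the results on all primes, compute a finite set $S$ of primes outside which a zero of $g$ modulo $p$ implies a zero in $\mathbb Z_p^n$. Include in $S$ the primes dividing $d$ or a discriminant of one of these polynomials.

Consider the positive integers prime to $S$ modulo which $g$ has a zero. Their residues form a subgroup $J$ of $(\mathbb Z/d\mathbb Z)^\times$. A subgroup $J'$ contains $J$ exactly when, for every $p\notin S$, a zero of $g$ modulo $p$ implies a root modulo $p$ of the polynomial defining the fixed field of $J'$. This is decidable, so we can compute $J$. Choose a positive representative prime to $S$ for each class in $J$.

Let $E$ be the order of $(\mathbb Z/d\mathbb Z)^\times$. The $E$-th power of every $p$-adic unit lies in $1+d\mathbb Z_p$. Consider the finitely many integers
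$$a=a_0\prod_{p\in S}p^{i_p},\qquad 0\le i_p<E,$$
where $a_0$ is one of the representatives. We claim that $\sigma$ is realizable exactly when, for one such $a$ and every $p\in S$, some $as_p^E$ with $0\ne s_p\in\mathbb Z_p$ is admissible at $p$.

Suppose that $M=N\prod_{p\in S}p^{k_p}$ realizes $\sigma$, with $N$ prime to $S$. Take $a_0\equiv N\pmod d$, $i_p\equiv k_p\pmod E$, and $s_p=p^{(k_p-i_p)/E}$.

Conversely, given $a$ and the $s_p$, choose $N\equiv a_0\pmod d$, prime to $S$, modulo which $g$ has a zero. Put $M=N\prod_{p\in S}p^{k_p}$ with $k_p=i_p+Ev_p(s_p)$. This $M$ is admissible at every prime outside $S$.

In both directions, $M/(as_p^E)$ is a unit in $1+d\mathbb Z_p$ for each $p\in S$. This proves the claim. The resulting condition is a finite Boolean combination of first-order sentences about the fields $\mathbb Q_p$ with $p\in S$, so it is decidable. ∎
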